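# Vanishing Barriers in the Sublevel Sets of Multiobjective Dynamic Output Feedback Control with a Robustness Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the landscape of a convex closed-loop cost over the output feedback controllers of order $q$ that meet an $\mathcal H_\infty$ constraint. The costs we treat include all weighted sums and maxima of exact $\mathcal H_2$ and $\mathcal H_\infty$ norms on different channels. At full order, their sublevel sets can have exponentially many path-connected components. For discrete-time plants satisfying the standard rank conditions of $\mathcal H_\infty$ control, we prove that the barriers between components vanish as $q$ grows. Any two controllers in a sublevel set are joined by a path of controllers of the same order, along which the cost level and the $\mathcal H_\infty$ bound are exceeded by only $O(\log q/q)$. For $\mathcal H_2$ costs, the path obeys the $\mathcal H_\infty$ constraint exactly. The same bounds hold for contracting spheres of dimension up to $q/2$. For finite-horizon convex costs there is no loss at all once $q$ passes an explicit threshold. The rate $\log q/q$ is optimal over our class of costs as a whole.

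## I. Introduction

Direct policy search tunes the parameters of a controller by local steps. Its prospects therefore depend on the sublevel sets of the cost: a continuous descent cannot leave the component in which it starts. For the linear quadratic regulator the landscape is benign, and gradient methods converge globally [1].

Much is now known for dynamic output feedback with a single objective. The stabilizing full-order controllers form at most two path-connected components [2]. Hu and Zheng [3] proved the same for the $\mathcal H_\infty$-constrained set and for the strict sublevel sets of linear quadratic Gaussian (LQG) control. Nondegenerate stationary points of LQG and $\mathcal H_\infty$ control are globally optimal [4], with quantitative versions for $\mathcal H_\infty$ control in [5]. Full-order LQG control has no spurious local minima [6].

The problem formulated in [3], however, has more than one objective. It asks to minimize a cost, such as an $\mathcal H_2$ norm on a second channel, over the $\mathcal H_\infty$-constrained set. The paths constructed in [3] are feasible, but the cost along them is not controlled. The underlying change of variables [7] handles one Lyapunov matrix, whereas each specification needs its own. Indeed, the optimal mixed $\mathcal H_2/\mathcal H_\infty$ controller can have infinite order [8]. The landscape results for mixed design in [9], [10] concern state feedback and replace the $\mathcal H_2$ cost by a Riccati upper bound. We know of no connectivity theorem for the exact problem.

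Convexity of the closed-loop responses does not settle the question. It joins two controllers of order $q$ through controllers of order about $2q$, and a search in a fixed parameter space may have no unused states.

We show that, at high order, states can be released along a continuous path at small cost. For a discrete-time plant of order $n$, our results are as follows.

- Suppose the constrained channel satisfies the standard rank conditions, and the cost is admissible in the sense of Definition 1. Then all components of a sublevel set merge when the cost level and the $\mathcal H_\infty$ bound are raised by $O(\log q/q)$. For $\mathcal H_2$ costs the bound need not be raised (Theorem 1).
- Suppose a convex cost depends only on the impulse response up to time $N$. Then its sublevel sets are path-connected whenever $q>n+N\min(n_u,n_y)$, where $n_u$ and $n_y$ count the control inputs and measurements (Theorem 2).
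- One fixed plant and one fixed admissible cost have barriers of height at least $\log q/(8q)$ for infinitely many $q$ (Theorem 3).

Several ingredients are classical. Finite impulse response approximation, in some cases on a rescaled disk, is used to approximate multiobjective optimal values in [11]–[13]. Our order reduction combines the idea behind the order bound of $\mathcal H_\infty$ synthesis [14] with Krylov projections that preserve dissipativity [15]. We describe closed loops by the system responses of [16]. Damping serves as a homotopy for static decentralized control in [17], where the plant is changed along the way; here the plant stays fixed. The notion of a barrier that vanishes with model size comes from work on neural networks [18].

Section II sets up the problem. Section III proves the connectivity results and extends them to a class of continuous-time problems. Section IV gives the lower bounds, and Section V concludes. Two auxiliary proofs are in the appendix.

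*Notations:* Matrix norms are spectral norms. Transfer functions are written in the unit delay $\lambda$, so a real rational $G(\lambda)=\sum_{t\ge0}G_t\lambda^t$ is stable if it has no pole in $|\lambda|\le1$. Degree means McMillan degree. We write $\|G\|_2$ for the $\mathcal H_2$ norm, and $\|G\|_\infty$ and $\|G\|_{L^1}$ for the maximum and the mean of $\|G(\lambda)\|$ on the unit circle. We put $G^{(r)}(\lambda):=G(r\lambda)$. The closed unit ball of $\mathbb R^{k+1}$ is $\mathbb B^{k+1}$, and its boundary is $\mathbb S^k$.

## II. Preliminaries and Problem Statement

### A. Dynamic output feedback with $\mathcal H_\infty$ constraints

The plant is
$$
\begin{aligned}
x^+&=Ax+B_1w+B_2u,\\
z&=C_1x+D_{11}w+D_{12}u,\\
y&=C_2x+D_{21}w,
\end{aligned}\tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. Let $p:=\min(n_u,n_y)$. A controller of order $q$ is
$$
\xi^+=A_{\mathsf K}\xi+B_{\mathsf K}y,\qquad u=C_{\mathsf K}\xi+D_{\mathsf K}y,\qquad \xi\in\mathbb R^q .
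$$
We identify it with the matrix $\mathsf K=\begin{bmatrix}D_{\mathsf K}&C_{\mathsf K}\\ B_{\mathsf K}&A_{\mathsf K}\end{bmatrix}$, and all paths are taken in this matrix space. The closed-loop matrices are
$$
\begin{bmatrix}A_{\rm cl}&B_{\rm cl}\\ C_{\rm cl}&D_{\rm cl}\end{bmatrix}
=\left[\begin{array}{cc|c}
A+B_2D_{\mathsf K}C_2&B_2C_{\mathsf K}&B_1+B_2D_{\mathsf K}D_{21}\\
B_{\mathsf K}C_2&A_{\mathsf K}&B_{\mathsf K}D_{21}\\ \hline
C_1+D_{12}D_{\mathsf K}C_2&D_{12}C_{\mathsf K}&D_{11}+D_{12}D_{\mathsf K}D_{21}
\end{array}\right].
$$
The controller is stabilizing if $A_{\rm cl}$ is Schur stable. With $T_{\mathsf K}:=D_{\rm cl}+\lambda C_{\rm cl}(I-\lambda A_{\rm cl})^{-1}B_{\rm cl}$, the feasible set is the open set
$$
\mathcal K^q_\gamma:=\{\mathsf K\text{ stabilizing, of order }q \mid \|T_{\mathsf K}\|_\infty<\gamma\}.
$$

To describe other channels, connect $\mathsf K$ to
$$
x^+=Ax+B_2u+\delta,\qquad y=C_2x+\eta .
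$$
The *response* $\Phi_{\mathsf K}$ is the transfer matrix from $(\delta,\eta)$ to $(x,u)$. Every closed-loop channel is affine in it. For example,
$$
T_{\mathsf K}=D_{11}+\begin{bmatrix}C_1&D_{12}\end{bmatrix}\Phi_{\mathsf K}\begin{bmatrix}B_1\\ D_{21}\end{bmatrix}.\tag{2}
$$
We use the usual rank conditions of $\mathcal H_\infty$ control [19], for the constrained channel only.

**Assumption 1.** For every $|\lambda|=1$, the matrices
$$
L(\lambda):=\begin{bmatrix}I-\lambda A&-\lambda B_2\\ C_1&D_{12}\end{bmatrix},\qquad
R(\lambda):=\begin{bmatrix}I-\lambda A&B_1\\ -\lambda C_2&D_{21}\end{bmatrix}
$$
have full column rank and full row rank, respectively.

### B. Problem statement

We consider
$$
\min_{\mathsf K\in\mathcal K^q_\gamma}\ J(\mathsf K):=F(\Phi_{\mathsf K}),\tag{3}
$$
where $F$ is a real-valued function of stable transfer matrices.

**Definition 1.** The cost $F$ is *admissible* if it is convex and, for each $\rho>0$, there is an $\ell$ such that
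$$
|F(G)-F(G')|\le \ell\|G-G'\|_\infty,\qquad F(G^{(r)})\le F(G)+\ell(1-r)\tag{4}
$$
whenever $\|G\|_\infty,\|G'\|_\infty\le\rho$ and $\tfrac12\le r\le1$. It is of *integral type* if the first inequality also holds with $\|G-G'\|_{L^1}$.

Let $W_0,W_1,W_2$ be stable weights. The $\mathcal H_2$ and $\mathcal H_\infty$ norms of $W_0+W_1GW_2$ are admissible. Indeed, neither norm increases under $G\mapsto G^{(r)}$, and $\|W_i^{(r)}-W_i\|_\infty=O(1-r)$. The squared $\mathcal H_2$ norm is of integral type, because the squared Frobenius norm is Lipschitz on bounded sets. Both classes are closed under finite maxima, nonnegative combinations and addition of constants.

Our object of study is the strict sublevel set of (3),
$$
\mathcal L^q(\gamma,c):=\{\mathsf K\in\mathcal K^q_\gamma\mid J(\mathsf K)<c\}.
$$

## III. Connectivity of $\mathcal L^q(\gamma,c)$

We begin by showing that the bound of two components does not survive additional specifications.

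**Example 1.** Let $A=\operatorname{diag}(a_1,\dots,a_n)$ with distinct $a_i\in(0,1)$. Let $D_{12}=D_{21}=I_2$, and let all other matrices in (1) vanish. Assumption 1 holds, and $T=T_{\mathsf K}$ is the $2\times2$ transfer matrix of the controller itself.

For $S\subseteq\{1,\dots,n\}$ put $g_S=\sum_{i\in S}2^i\lambda/(1-a_i\lambda)$, and let $g$ be the sum over all $i$. Fix $\gamma>\|g\|_\infty$ and set
$$
J=\max\Big\{\|T_{12}\|_\infty,\ \|T_{21}\|_\infty,\ \big\|\textstyle\sum_{i,j}T_{ij}-g\big\|_\infty\Big\}.
$$
All three terms are channels of this plant of order $n$. The $2^n$ transfer matrices $\operatorname{diag}(g_S,g-g_S)$ have realizations in $\mathcal K^n_\gamma$ with $J=0$. Their coefficients $T_{11}'(0)$ are distinct even integers.

For small $c>0$, no point of $\mathcal L^n(\gamma,c)$ has $T_{11}'(0)$ equal to an odd integer. Otherwise, letting $c\to0$ along a subsequence gives a coefficientwise limit $T$ with $T_{11}'(0)$ odd. This limit is diagonal, has degree at most $n$, and satisfies $T_{11}+T_{22}=g$. Counting poles gives $T_{11}=g_S+\text{const}$ for some $S$, a contradiction. Hence $\mathcal L^n(\gamma,c)$ has at least $2^n$ path-connected components. $\square$

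### A. Main results

The main theorem says that such components are separated only by low barriers when $q$ is large.

**Theorem 1.** *Let Assumption 1 hold, let $F$ be admissible, and fix $\bar\gamma>0$. There are constants $C$ and $N_0$, depending only on the plant, $F$ and $\bar\gamma$, with the following property. Let $\gamma\le\bar\gamma$, $c\in\mathbb R$, $k\ge0$, $N\ge N_0$, and*
$$
q\ge n+pN+k+1,\qquad \varepsilon:=C\,\frac{\log N}{N}.
$$

1. *Every continuous map $\mathbb S^k\to\mathcal L^q(\gamma,c)$ extends to a continuous map $\mathbb B^{k+1}\to\mathcal L^q(\gamma+\varepsilon,c+\varepsilon)$.*
2. *If $\mathcal L^{q'}(\gamma,c)$ is non-empty for some $q'$, then $\mathcal L^q(\gamma+\varepsilon,c+\varepsilon)$ is non-empty.*
3. *If $F$ is of integral type, both statements hold with $\mathcal L^q(\gamma,c+\varepsilon)$ in place of $\mathcal L^q(\gamma+\varepsilon,c+\varepsilon)$.*

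For $k=0$, the first statement gives a path between any two controllers. For all $k\le q/2$ we can take $\varepsilon=O(\log q/q)$. The second statement is an approximation result of the kind found in [11]–[13]; we include it to supply a good endpoint for the path.

Theorem 1 rests on an exact result, which does not need Assumption 1. Let $h_N(\mathsf K):=(\Phi_{\mathsf K,0},\dots,\Phi_{\mathsf K,N})$ collect the first $N+1$ coefficients of the response.

**Theorem 2.** *Let $N\ge0$, let $\Omega$ be an open convex set, and put*
$$
\mathcal X^q:=\{\mathsf K\in\mathcal K^q_\gamma\mid h_N(\mathsf K)\in\Omega\},\qquad d:=n+pN .
$$
*If $q\ge d+k+1$, every continuous map $\mathbb S^k\to\mathcal X^q$ extends to a continuous map $\mathbb B^{k+1}\to\mathcal X^q$. If $q\ge d$ and some $\mathcal X^{q'}$ is non-empty, then $\mathcal X^q$ is non-empty.*

We outline the ideas before giving the proofs. For Theorem 2, we contract the sphere at a larger order using closed-loop convexity. We then project the whole contraction back to order $q$. Only $d$ directions of the controller state must be kept: $n$ preserve the $\mathcal H_\infty$ constraint, and $pN$ preserve $h_N$.

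For Theorem 1, we pass to the discounted cost $F(\Phi_{\mathsf K}^{(r)})$. It depends almost entirely on $h_N(\mathsf K)$, so Theorem 2 applies. We then damp each controller, without changing its order, so that its true response is close to the discounted response of the original. If the $n$ directions above are left undamped, the $\mathcal H_\infty$ constraint is preserved exactly, and the error remains small in $L^1$.

### B. Detailed proof of Theorem 2

Transposing the plant and the controller transposes $T_{\mathsf K}$ and $\Phi_{\mathsf K}$. We may therefore assume $p=n_y$.

By the bounded real lemma [14], $\mathsf K\in\mathcal K^q_\gamma$ if and only if some $P\succ0$ satisfies
$$
\begin{bmatrix}A_{\rm cl}&B_{\rm cl}\\ C_{\rm cl}&D_{\rm cl}\end{bmatrix}^{\mathsf T}
\begin{bmatrix}P&0\\0&I\end{bmatrix}
\begin{bmatrix}A_{\rm cl}&B_{\rm cl}\\ C_{\rm cl}&D_{\rm cl}\end{bmatrix}
\prec\begin{bmatrix}P&0\\0&\gamma^2I\end{bmatrix}.\tag{5}
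$$
We call $P$ a *certificate* and partition it into blocks $P_{ij}$ according to $(x,\xi)$. Inequality (5) says that the closed-loop matrix, with its input scaled by $1/\gamma$, is a strict contraction when states are measured in the $P$-norm.

The next lemma is proved in the appendix.

**Lemma 1.**

1. *A continuous family in $\mathcal K^q_\gamma$, indexed by $\mathbb S^k$ or $\mathbb B^{k+1}$, has a continuous family of certificates. On the ball, it can be chosen to extend any such family on the sphere.*
2. *If $q\ge m+k+1$, every continuous map $\mathbb B^{k+1}\to\mathbb R^{q\times m}$ is a uniform limit of continuous maps that have rank $m$ everywhere.*

Let $\mathsf K\in\mathcal K^Q_\gamma$ have certificate $P$, and let $V\in\mathbb R^{Q\times q}$ have rank $q$. Define
$$
V^\dagger:=(V^{\mathsf T}P_{22}V)^{-1}V^{\mathsf T}P_{22},\qquad
\mathsf K[V]:=\begin{bmatrix}D_{\mathsf K}&C_{\mathsf K}V\\ V^\dagger B_{\mathsf K}&V^\dagger A_{\mathsf K}V\end{bmatrix}.
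$$
Up to a similarity transformation, $\mathsf K[V]$ depends on $V$ only through its range. The directions to be kept are the columns of
$$
U:=\begin{bmatrix}P_{22}^{-1}P_{21}&B_{\mathsf K}&A_{\mathsf K}B_{\mathsf K}&\cdots&A_{\mathsf K}^{N-1}B_{\mathsf K}\end{bmatrix}\in\mathbb R^{Q\times d}.\tag{6}
$$

**Proposition 1.** *If $\operatorname{range}U\subseteq\operatorname{range}V$, then $\mathsf K[V]\in\mathcal K^q_\gamma$ and $h_N(\mathsf K[V])=h_N(\mathsf K)$.*

*Proof.* Put $Z=\operatorname{diag}(I,V)$, $Z^\dagger=\operatorname{diag}(I,V^\dagger)$ and $P'=Z^{\mathsf T}PZ$. By hypothesis $P_{21}=P_{22}VG$ for some matrix $G$. Hence $P_{12}VV^\dagger=P_{12}$, which gives $P'Z^\dagger=Z^{\mathsf T}P$. Thus $Z$ is an isometry from the $P'$-norm to the $P$-norm, and $Z^\dagger$ is its adjoint.

The closed loop of $\mathsf K[V]$ is $(Z^\dagger A_{\rm cl}Z,\ Z^\dagger B_{\rm cl},\ C_{\rm cl}Z,\ D_{\rm cl})$. Composing a strict contraction with contractions gives a strict contraction, so $P'$ is a certificate for $\mathsf K[V]$.

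Since $VV^\dagger$ fixes the range of $V$, induction gives
$$
V(V^\dagger A_{\mathsf K}V)^jV^\dagger B_{\mathsf K}=A_{\mathsf K}^jB_{\mathsf K},\qquad 0\le j<N .
$$
The two controllers therefore have the same impulse response up to time $N$. By causality, so do their closed loops. $\blacksquare$

Write $\mathsf K\oplus0$ for $\mathsf K$ padded with zero rows and columns. Padding changes neither stability nor the response. The next result is closed-loop convexity in state-space form.

**Proposition 2.** *Let $\mathsf K:\mathbb S^k\to\mathcal X^q$ be continuous, and let $Q=2q+n$. Then $\mathsf K\oplus0$ extends to a continuous map $\mathbb B^{k+1}\to\mathcal X^Q$.*

*Proof.* Fix $\mathsf K_1\in\mathcal X^q$ and let $\mathsf K_0=\mathsf K(\theta)$. For $a\in[0,1]$, form a controller with state $(\xi_0,\xi_1,e)$, where $e\in\mathbb R^n$. It runs $\mathsf K_i$ with state $\xi_i$, input $y_i$ and output $u_i$, and sets
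$$
\begin{aligned}
y_0&=y-aC_2e,& y_1&=y+(1-a)C_2e,\\
e^+&=Ae+B_2(u_1-u_0),& u&=(1-a)u_0+au_1 .
\end{aligned}
$$
In the coordinates $x_0=x-ae$ and $x_1=x+(1-a)e$, we have
$$
x_i^+=Ax_i+B_2u_i+\delta,\qquad y_i=C_2x_i+\eta,\qquad x=(1-a)x_0+ax_1 .
$$
The new controller is thus stabilizing, with response $(1-a)\Phi_{\mathsf K_0}+a\Phi_{\mathsf K_1}$. By convexity it lies in $\mathcal X^Q$.

At $a=0$, the states $(\xi_1,e)$ do not influence $(x,\xi_0,u)$, so the closed-loop matrix is block triangular. Multiply the update equations of $(\xi_1,e)$ by a factor that decreases from one to zero. This preserves stability and the response, and it ends at $\mathsf K(\theta)\oplus0$.

At $a=1$, the same operation on $(\xi_0,e)$ ends at a controller independent of $\theta$. Hence $\mathsf K\oplus0$ is homotopic to a constant in $\mathcal X^Q$. $\blacksquare$

**Proof of Theorem 2.** For non-emptiness, pad if $q'\le q$. Otherwise apply Proposition 1 with any $V$ whose range contains that of $U$.

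Now let $\mathsf K:\mathbb S^k\to\mathcal X^q$ be continuous, and let $\bar{\mathsf K}:\mathbb B^{k+1}\to\mathcal X^Q$ be the extension from Proposition 2. By Lemma 1, choose continuous certificates $P_0(\theta)$ for $\mathsf K(\theta)$. Then choose continuous certificates for $\bar{\mathsf K}(\theta)$ that equal $\operatorname{diag}(P_0(\theta),I)$ on the sphere. Split the resulting matrix (6) as
$$
U(\theta)=\begin{bmatrix}U_1(\theta)\\ U_2(\theta)\end{bmatrix},\qquad U_1(\theta)\in\mathbb R^{q\times d}.
$$
On the sphere, $U_2=0$.

Consider the compact space of pairs $(\theta,\mathcal V)$, where $\theta\in\mathbb B^{k+1}$ and $\mathcal V=\operatorname{range}V$ is a $q$-dimensional subspace of $\mathbb R^Q$. The pairs with $\bar{\mathsf K}(\theta)[V]\notin\mathcal X^q$ form a closed subset. Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. By Proposition 1, the continuous function $\|(I-\Pi_{\mathcal V})U(\theta)\|$ has no zero on that subset. So there is a $\beta>0$ such that
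$$
\|(I-\Pi_{\mathcal V})U(\theta)\|<\beta\quad\Longrightarrow\quad \bar{\mathsf K}(\theta)[V]\in\mathcal X^q.\tag{7}
$$

By Lemma 1, there is a continuous $\tilde U$ of rank $d$ with $\|\tilde U-U_1\|<\beta$ on the ball. Set
$$
V(\theta):=\begin{bmatrix}I_q\\ U_2(\tilde U^{\mathsf T}\tilde U)^{-1}\tilde U^{\mathsf T}\end{bmatrix}.
$$
Then $V\tilde U=\begin{bmatrix}\tilde U\\ U_2\end{bmatrix}$ is within $\beta$ of $U$. By (7), the continuous map $\theta\mapsto\bar{\mathsf K}(\theta)[V(\theta)]$ takes values in $\mathcal X^q$. On the sphere, $V^{\mathsf T}=V^\dagger=\begin{bmatrix}I&0\end{bmatrix}$, so this map equals $\mathsf K(\theta)$. $\square$

### C. Detailed proof of Theorem 1

Throughout this subsection, Assumption 1 holds and $\gamma\le\bar\gamma$. No constant depends on the controller or on its order. We write $r=1-\tau$.

**Lemma 2.** *There are constants $M$ and $\kappa$ such that, for all $\mathsf K,\mathsf K'\in\mathcal K^q_{\bar\gamma}$ and $\tau\in[0,1]$,*
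$$
\|\Phi_{\mathsf K}\|_\infty\le M,\qquad
\|\Phi_{\mathsf K'}-\Phi_{\mathsf K}^{(r)}\|_{L^1}\le\kappa\big(\|T_{\mathsf K'}-T_{\mathsf K}^{(r)}\|_{L^1}+\tau\big).
$$

*Proof.* The response satisfies the identities of [16]:
$$
\begin{bmatrix}I-\lambda A&-\lambda B_2\end{bmatrix}\Phi_{\mathsf K}=\begin{bmatrix}\lambda I&0\end{bmatrix},\qquad
\Phi_{\mathsf K}\begin{bmatrix}I-\lambda A\\-\lambda C_2\end{bmatrix}=\begin{bmatrix}\lambda I\\0\end{bmatrix}.
$$
The first is the state equation. The second holds because the inputs $\delta=(I-\lambda A)v$ and $\eta=-\lambda C_2v$ produce $x=\lambda v$, $y=0$ and $u=0$. Together with (2), they give
$$
L\,\Phi_{\mathsf K}\,R=\begin{bmatrix}\lambda(I-\lambda A)&\lambda B_1\\ \lambda C_1&T_{\mathsf K}-D_{11}\end{bmatrix},\qquad|\lambda|\le1.\tag{8}
$$
By Assumption 1 and compactness, there is a $\kappa_0$ with $\|X\|\le\kappa_0\|L(\lambda)XR(\lambda)\|$ for all $X$ and all $|\lambda|=1$. This proves the first bound.

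By the maximum principle, $\|\Phi_{\mathsf K}(r\lambda)\|\le M$ for $|\lambda|=1$. Apply (8) to $\mathsf K'$ at $\lambda$ and to $\mathsf K$ at $r\lambda$. Since $L$ and $R$ are polynomial, subtraction gives
$$
L(\lambda)\big[\Phi_{\mathsf K'}(\lambda)-\Phi_{\mathsf K}(r\lambda)\big]R(\lambda)
=\operatorname{diag}\big(0,\ T_{\mathsf K'}(\lambda)-T_{\mathsf K}(r\lambda)\big)+O(\tau),
$$
uniformly on the circle. Applying the bound with $\kappa_0$ and averaging proves the second claim. $\blacksquare$

We now give two ways to damp a controller. The first damps every state:
$$
\mathsf K_\tau:=\begin{bmatrix}D_{\mathsf K}&C_{\mathsf K}\\ rB_{\mathsf K}&rA_{\mathsf K}\end{bmatrix}.
$$

**Proposition 3.** *There are constants $\tau_0\in(0,\frac12]$ and $\kappa_1$ such that, for $\mathsf K\in\mathcal K^q_\gamma$ and $0\le\tau\le\tau_0$,*
$$
\mathsf K_\tau\in\mathcal K^q_{\gamma+\kappa_1\tau},\qquad \|\Phi_{\mathsf K_\tau}-\Phi_{\mathsf K}^{(r)}\|_\infty\le\kappa_1\tau\le M .
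$$

*Proof.* Connect $\mathsf K_\tau$ to the plant $x^+=r(Ax+B_2u+\delta')$, $y=C_2x+\eta$. This loop has the stable state matrix $rA_{\rm cl}$ and the response $\Phi_{\mathsf K}^{(r)}$. The substitution
$$
\delta'=r^{-1}\big(\delta+\tau(Ax+B_2u)\big)
$$
restores the true plant. It is a static feedback with gain $\Delta=\frac\tau r\begin{bmatrix}A&B_2\\0&0\end{bmatrix}$.

For small $\tau_0$ we have $M\|\Delta\|\le\frac12$. By the small-gain theorem, $\mathsf K_\tau$ is stabilizing, and
$$
\Phi_{\mathsf K_\tau}=\big(I-\Phi^{(r)}_{\mathsf K}\Delta\big)^{-1}\Phi^{(r)}_{\mathsf K}\operatorname{diag}(r^{-1}I,I).
$$
This differs from $\Phi^{(r)}_{\mathsf K}$ by $O(\tau)$ in the $\mathcal H_\infty$ norm. The bound on $T_{\mathsf K_\tau}$ follows from (2) and $\|T_{\mathsf K}^{(r)}\|_\infty<\gamma$. Finally, decrease $\tau_0$ so that $\kappa_1\tau_0\le M$. $\blacksquare$

The second way spares the directions that a certificate couples to the plant. Let $P$ be a certificate with $\operatorname{rank}P_{21}=n$, and define
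$$
\Pi:=P_{22}^{-1}P_{21}(P_{12}P_{22}^{-1}P_{21})^{-1}P_{12},\qquad
\hat{\mathsf K}_\tau:=\begin{bmatrix}D_{\mathsf K}&C_{\mathsf K}\\ (rI+\tau\Pi)B_{\mathsf K}&(rI+\tau\Pi)A_{\mathsf K}\end{bmatrix}.
$$

**Proposition 4.** *For $\mathsf K\in\mathcal K^q_\gamma$ and $0\le\tau\le1$,*
$$
\hat{\mathsf K}_\tau\in\mathcal K^q_\gamma,\qquad \|T_{\hat{\mathsf K}_\tau}-T_{\mathsf K}^{(r)}\|_{L^1}\le2n\gamma\tau .
$$

*Proof.* Put $E=\operatorname{diag}(I_n,\Pi)$ and $\Gamma=rI+\tau E$. We have $\Pi^2=\Pi$ and $P_{12}\Pi=P_{12}$, and $P_{22}\Pi$ is symmetric. Hence $E$ is a $P$-orthogonal projection of rank $2n$, and $\Gamma$ is a contraction in the $P$-norm. The closed loop of $\hat{\mathsf K}_\tau$ is $(\Gamma A_{\rm cl},\Gamma B_{\rm cl},C_{\rm cl},D_{\rm cl})$. So $P$ still satisfies (5), which proves the first claim.

Choose closed-loop coordinates in which $P=I$. The identity
$$
\Gamma(I-r\lambda A_{\rm cl})-r(I-\lambda\Gamma A_{\rm cl})=\tau E
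$$
gives
$$
T_{\hat{\mathsf K}_\tau}-T_{\mathsf K}^{(r)}
=\tau\lambda\,\underbrace{C_{\rm cl}(I-\lambda\Gamma A_{\rm cl})^{-1}E}_{G_1}\ \underbrace{E(I-r\lambda A_{\rm cl})^{-1}B_{\rm cl}}_{G_2}.
$$
The contraction property and its transpose give
$$
(\Gamma A_{\rm cl})^{\mathsf T}\Gamma A_{\rm cl}+C_{\rm cl}^{\mathsf T}C_{\rm cl}\preceq I,\qquad
r^2A_{\rm cl}A_{\rm cl}^{\mathsf T}+\gamma^{-2}B_{\rm cl}B_{\rm cl}^{\mathsf T}\preceq I .
$$
By telescoping, the observability Gramian of $(C_{\rm cl},\Gamma A_{\rm cl})$ is at most $I$. Likewise, the controllability Gramian of $(rA_{\rm cl},B_{\rm cl})$ is at most $\gamma^2I$. Therefore $\|G_1\|_2^2\le\operatorname{tr}E=2n$ and $\|G_2\|_2^2\le2n\gamma^2$. The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

**Proof of Theorem 1.** Let $\ell$ be the constant of Definition 1 for $\rho=2M$. Put $\tau_N=2\log N/N$ and $r_N=1-\tau_N$. Choose $N_0\ge2$ so that $\tau_N\le\tau_0$ for all $N\ge N_0$.

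*Step 1: reduction to a finite horizon.* For a feasible $\mathsf K$ of any order, let
$$
H_{\mathsf K}:=\sum_{t=0}^N r_N^t\,\Phi_{\mathsf K,t}\,\lambda^t .
$$
This is a linear function of $h_N(\mathsf K)$. Since $\|\Phi_{\mathsf K,t}\|\le M$ and $r_N^N\le N^{-2}$,
$$
\|\Phi_{\mathsf K}^{(r_N)}-H_{\mathsf K}\|_\infty\le\frac{M}{N^2\tau_N}\le M\tau_N.\tag{9}
$$
The condition $F(H_{\mathsf K})<c+\ell(1+M)\tau_N$ defines an open convex set $\Omega$ of coefficient tuples. Let $\mathcal X^q$ be the corresponding set in Theorem 2. By (4) and (9), we have $\mathcal L^{q'}(\gamma,c)\subseteq\mathcal X^{q'}$ for every $q'$, and
$$
F\big(\Phi_{\mathsf K}^{(r_N)}\big)<c+\ell(1+2M)\tau_N\qquad\text{for all }\mathsf K\in\mathcal X^q.\tag{10}
$$
Theorem 2 extends the given map on the sphere to a map $\mathsf K:\mathbb B^{k+1}\to\mathcal X^q$.

*Step 2: damping.* For $0\le\tau\le\tau_N$, put $\Psi(\theta,\tau)=\mathsf K(\theta)_\tau$. This map takes values in $\mathcal K^q_{\gamma+\kappa_1\tau_N}$.

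If $F$ is of integral type, proceed instead as follows. Choose continuous certificates for $\mathsf K(\theta)$. By Lemma 1, perturb their off-diagonal blocks so that $\operatorname{rank}P_{21}=n$ on the whole ball. A sufficiently small perturbation preserves $P\succ0$ and (5), by compactness. Now put $\Psi(\theta,\tau)=\hat{\mathsf K}(\theta)_\tau$, which takes values in $\mathcal K^q_\gamma$.

In both cases $\Psi$ is continuous and $\Psi(\theta,0)=\mathsf K(\theta)$. Proposition 3, or Proposition 4 with Lemma 2, gives a constant $\kappa_2$ such that
$$
J(\Psi(\theta,\tau))\le F\big(\Phi_{\mathsf K(\theta)}^{(1-\tau)}\big)+\kappa_2\tau.\tag{11}
$$

*Step 3: the extension.* Restrict $\Psi$ to
$$
\big(\mathbb S^k\times[0,\tau_N]\big)\ \cup\ \big(\mathbb B^{k+1}\times\{\tau_N\}\big).
$$
This set is a topological ball with boundary $\mathbb S^k\times\{0\}$, where $\Psi$ is the given map. On the first piece, (4) and (11) give $J<c+(\ell+\kappa_2)\tau_N$. On the second, (10) and (11) give $J<c+(\ell+2\ell M+\kappa_2)\tau_N$. This proves the extension statements, with $C=2(\ell+2\ell M+\kappa_1+\kappa_2)$.

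Finally, suppose that $\mathcal L^{q'}(\gamma,c)$ is non-empty. Then $\mathcal X^q$ is non-empty by Theorem 2. Damp one of its points by $\tau_N$ as in Step 2, and apply (10) and (11). $\square$

### D. Implications for $\mathcal H_\infty$-constrained policy optimization

Let $J^\star$ be the infimum of $J$ over feasible controllers of all orders. If any feasible controller exists, $J^\star$ is finite by Lemma 2 and (4).

**Corollary 1.** *Let Assumption 1 hold and let $F$ be admissible. There are numbers $\varepsilon_q=O(\log q/q)$ such that the following holds for all large $q$. Every $\mathsf K\in\mathcal K^q_\gamma$ is the start of a path in $\mathcal L^q(\gamma+\varepsilon_q,\,J(\mathsf K)+\varepsilon_q)$ whose endpoint has cost below $J^\star+\varepsilon_q$. If $F$ is of integral type, the path can be chosen in $\mathcal K^q_\gamma$.*

*Proof.* Use Theorem 1 with $\bar\gamma=\gamma+1$, $k=0$ and $N=\lfloor(q-n-1)/p\rfloor$, where $q$ is so large that $N\ge N_0$ and $\varepsilon\le1$. Statement 2 gives a controller $\mathsf K'\in\mathcal L^q(\gamma+\varepsilon,J^\star+2\varepsilon)$. Both $\mathsf K$ and $\mathsf K'$ lie in $\mathcal L^q(\gamma+\varepsilon,J(\mathsf K)+2\varepsilon)$. Statement 1 joins them, and we may take $\varepsilon_q=3\varepsilon$. For costs of integral type, statement 3 leaves $\gamma$ unchanged in both steps. $\blacksquare$

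In particular, take the exact mixed $\mathcal H_2/\mathcal H_\infty$ problem. From any feasible initialization, a path that never violates the robustness constraint leads to a nearly optimal controller. The squared $\mathcal H_2$ norm rises by at most $O(\log q/q)$ along it.

Theorem 1 also describes feasible sets with several constraints $F_i(\Phi_{\mathsf K})<c_i$, where each $F_i$ is admissible. Apply it to $F=\max_i(F_i-c_i)$ at the levels $(\gamma-\varepsilon,-\varepsilon)$. It shows that all controllers meeting every constraint with margin $\varepsilon$ lie in a single path-connected component of the feasible set.

### E. Strictly proper controllers and continuous time

Every construction above preserves the condition $D_{\mathsf K}=0$. Theorems 1 and 2 and Corollary 1 therefore also hold within the class of strictly proper discrete-time controllers.

Now consider the continuous-time plant and the proper controllers of [3]. Assume that $D_{12}$ and $D_{21}^{\mathsf T}$ have full column rank. Assume also that, for all real $\omega$,
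$$
\begin{bmatrix}A-j\omega I&B_2\\ C_1&D_{12}\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}A-j\omega I&B_1\\ C_2&D_{21}\end{bmatrix}
$$
have full column rank and full row rank, respectively.

The appendix shows that Theorem 1 and Corollary 1 then hold for sums and maxima of two kinds of terms: $\mathcal H_\infty$ norms of weighted channels, and $\mathcal H_2$ norms of channels multiplied by a strictly proper stable weight. Squares of the latter are of integral type. This does not cover the continuous-time LQG cost, which is finite only when $D_{\mathsf K}=0$.

## IV. Lower Bounds on the Barrier

We now show that the rate in Theorem 1 cannot be improved for admissible costs, and that some loss is needed even for sums of standard norms.

**Theorem 3.** *Take the plant of Example 1 with $n=1$, and let $\gamma=2$.*

1. *There is an admissible cost for which a feasible first-order controller has $J\le\frac12$, and the following holds for every $q=16^j$, $j\ge1$. Some $\mathsf K\in\mathcal K^q_2$ has $J(\mathsf K)\ge1$, and every path of stabilizing controllers of order $q$ from $\mathsf K$ to $\{J<1\}$ contains a point with*
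$$
J\ge J(\mathsf K)+\frac{\log q}{8q}.
$$
2. *There is a weighted sum of $\mathcal H_2$ and $\mathcal H_\infty$ norms for which the same holds for infinitely many $q$, with $\log q/(8q)$ replaced by a positive number depending on $q$.*

The idea is to let one channel use all $q$ states while a second channel needs one of them. A penalty on the off-diagonal entries prevents the two channels from sharing a state.

Let $f\ge0$ be an admissible cost on scalar stable functions that is $1$-Lipschitz for $\|\cdot\|_\infty$. Let $v_q$ be its infimum over functions of degree at most $q$. With $T=T_{\mathsf K}$, define the admissible cost
$$
J(\mathsf K)=f(T_{11})+\|T_{22}-\lambda\|_\infty+3\|T_{12}\|_\infty+3\|T_{21}\|_\infty.\tag{12}
$$

**Proposition 5.** *Every path of stabilizing controllers of order $q$ from a point with $T_{22}=0$ to a point with $J<1$ contains a point with $J\ge1+v_{q-1}$.*

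*Proof.* Let $\sigma_i(G)$ be the $i$-th Hankel singular value of $G$. We use three standard facts [19], [20]:

- Each $\sigma_i$ is $1$-Lipschitz for $\|\cdot\|_\infty$.
- If $G$ has degree at most $q$, then $\sigma_{q+1}(G)=0$.
- Such a $G$ is within $2\sigma_q(G)$ in $\|\cdot\|_\infty$ of a stable function of degree at most $q-1$.

Put $e=\|T_{12}\|_\infty+\|T_{21}\|_\infty$. The first two facts give
$$
\min\{\sigma_q(T_{11}),\sigma_1(T_{22})\}\le\sigma_{q+1}\big(\operatorname{diag}(T_{11},T_{22})\big)\le e .
$$
The function $\varphi=\sigma_q(T_{11})-\sigma_1(T_{22})$ is continuous along the path and nonnegative at its start. Wherever $\varphi\ge0$, we have $\sigma_1(T_{22})\le e$. Since $\sigma_1(\lambda)=1$, this gives $\|T_{22}-\lambda\|_\infty\ge1-e$, and hence
$$
J\ge f(T_{11})+1+2e\ge1.\tag{13}
$$
So $\varphi<0$ at the end of the path, and $\varphi=0$ at some point. There $\sigma_q(T_{11})\le e$, so $f(T_{11})\ge v_{q-1}-2e$. Now (13) gives the claim. $\blacksquare$

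**Proof of Theorem 3.** Under (12), the controller $\operatorname{diag}(0,\lambda)$ costs $f(0)$, and $\operatorname{diag}(g,0)$ costs $1+f(g)$. By Proposition 5, the barrier from the latter is at least $v_{q-1}-f(g)$. It remains to choose $f$ with $f(0)\le\frac12$, and $g$ of degree at most $q$ with $\|g\|_\infty<2$.

*Statement 1.* Let $q_i=16^i$ for $i\ge1$. For a sequence $b$ with $0<b_i\le2^{-i}$, put $g_b=\sum_ib_i\lambda^{q_i}$. Define
$$
f(g)=\inf_b\Big\{\sup_i\frac1{q_i}\log\frac{2^{-i}}{b_i}+\|g-g_b\|_\infty\Big\}.
$$
The expression in braces is jointly convex in $(g,b)$, so $f$ is convex. It is also finite, nonnegative and $1$-Lipschitz. Replacing $b_i$ by $r^{q_i}b_i$ shows that $f(g^{(r)})\le f(g)+\log(1/r)$. Thus $f$ is admissible. The choice $b_i=1/q_i$ gives $f(0)\le\frac{\log8}{16}+\frac1{15}<\frac12$.

Fix $q=q_j$ and let $g=\sum_{i\le j}2^{-i}\lambda^{q_i}$. Taking $b_i=2^{-i}$ for $i\le j$ and $b_i=1/q_i$ for $i>j$ gives
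$$
f(g)\le\frac34\cdot\frac{\log(16q)}{16q}+\frac1{15q}\le\frac{\log q}{8q}.
$$

To bound $v_{q-1}$, take any $b$. The leading $q\times q$ Hankel matrix of $g_b$ is $H=b_jY+H_0$, where $Y$ reverses the order of the coordinates. The matrix $H_0$ is supported in the leading block of size $q/16$, and $\|H_0\|\le1-b_j$. Since $H_0YH_0=0$,
$$
H^{-1}=b_j^{-1}Y-b_j^{-2}YH_0Y,\qquad\text{so}\qquad\|H^{-1}\|\le b_j^{-2}.
$$
The corresponding Hankel matrix of any $g'$ of degree below $q$ is singular. Hence $\|g'-g_b\|_\infty\ge b_j^2$. Using $2^{-j}=q^{-1/4}$, we obtain
$$
v_{q-1}\ge\min_{\beta>0}\Big\{\frac1q\log\frac{q^{-1/4}}\beta+\beta^2\Big\}=\frac{1+\log(2\sqrt q)}{2q}\ge\frac{\log q}{4q}.
$$
Thus $v_{q-1}-f(g)\ge\log q/(8q)$.

*Statement 2.* Let $g_0=1+\lambda$ and
$$
f(g)=\tfrac14\|g-g_0\|_2+\tfrac1{16}\|g\|_\infty .
$$
Then $f(0)<\frac12$ and $v_1\le f(g_0)=\frac18$. Also, $f(g)<\frac18$ implies $\|g\|_\infty<2$. It therefore suffices to show that $v_q<v_{q-1}$ infinitely often. This is an instance of the phenomenon found in [8], and we give a direct argument.

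Suppose that $v_q$ is eventually constant. Then $f$ has a bounded minimizing sequence of bounded degree. A subsequence converges coefficientwise to a bounded function $g_\star$ of finite Hankel rank, which is therefore rational and stable. Both norms are lower semicontinuous under this convergence, so $g_\star$ minimizes $f$. In particular, $\|g_\star-g_0\|_2\le\frac12$.

The standard deviation of $|g_0|$ on the circle is $(2-16/\pi^2)^{1/2}>\frac12$. So $|g_\star|$ is not constant there, and it attains its maximum at finitely many points.

Choose a real polynomial $\psi$ that equals one at these points and has $\|\psi\|_2<\frac14$. The minimum-norm interpolant of degree below $m$ will do for large $m$, because its Gram matrix is $mI+O(1)$. As $a\downarrow0$,
$$
f\big((1-a\psi)g_\star\big)\le f(g_\star)+a\|g_\star\|_\infty\Big(\tfrac14\|\psi\|_2-\tfrac1{16}\Big)+o(a)<f(g_\star).
$$
This contradicts minimality. $\square$

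## V. Conclusions

With several specifications, the sublevel sets of dynamic output feedback control can have exponentially many components at full order. They can also be disconnected at arbitrarily high order. Under the standard rank conditions, however, the barriers for admissible costs are $O(\log q/q)$ (cf. Theorem 1), and this rate is attained (cf. Theorem 3). For $\mathcal H_2$ costs the barriers can be crossed without leaving the $\mathcal H_\infty$-constrained set. For finite-horizon costs they disappear at an explicit order (cf. Theorem 2).

The cost that attains the rate is not a finite combination of standard norms, and the optimal rate for such combinations remains open. Our results establish the existence of paths. Whether a perturbed local search can find them efficiently is a further question.

## References

[1] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

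[2] Y. Zheng, Y. Tang, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," arXiv:2102.04393.

[3] B. Hu and Y. Zheng, "Connectivity of the feasible and sublevel sets of dynamic output feedback control with robustness constraints," *IEEE Control Systems Letters*, vol. 7, pp. 442–447, 2023; arXiv:2203.11177.

[4] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control," Parts I and II, arXiv:2312.15332 and arXiv:2406.04001.

[5] A. Soleymani and P. Jaillet, "Algorithmic optimality guarantees for nonsmooth $H_\infty$ output-feedback policy search," arXiv:2609.06197.

[6] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875.

[7] C. Scherer, P. Gahinet, and M. Chilali, "Multiobjective output-feedback control via LMI optimization," *IEEE Trans. Automatic Control*, vol. 42, no. 7, 1997.

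[8] A. Megretski, "On the order of optimal controllers in the mixed $H_2/H_\infty$ control," in *Proc. 33rd IEEE CDC*, 1994.

[9] K. Zhang, B. Hu, and T. Başar, "Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: Implicit regularization and global convergence," *SIAM J. Control and Optimization*, vol. 59, no. 6, 2021.

[10] C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng, "Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality," arXiv:2603.04843.

[11] M. Sznaier, "An exact solution to general SISO mixed $\mathcal H_2/\mathcal H_\infty$ problems via convex optimization," *IEEE Trans. Automatic Control*, vol. 39, no. 12, 1994.

[12] C. Scherer, "Multiobjective $H_2/H_\infty$ control," *IEEE Trans. Automatic Control*, vol. 40, no. 6, 1995.

[13] H. Hindi, B. Hassibi, and S. Boyd, "Multiobjective $H_2/H_\infty$-optimal control via finite dimensional $Q$-parametrization and linear matrix inequalities," in *Proc. American Control Conference*, 1998.

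[14] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust and Nonlinear Control*, vol. 4, no. 4, 1994.

[15] A. Odabasioglu, M. Celik, and L. T. Pileggi, "PRIMA: Passive reduced-order interconnect macromodeling algorithm," *IEEE Trans. Computer-Aided Design*, vol. 17, no. 8, 1998.

[16] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Automatic Control*, vol. 64, no. 10, 2019.

[17] H. Feng and J. Lavaei, "Escaping locally optimal decentralized control policies via damping," arXiv:1905.09915.

[18] C. D. Freeman and J. Bruna, "Topology and geometry of half-rectified network optimization," in *Proc. ICLR*, 2017.

[19] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[20] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, no. 6, 1984.

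## Appendix

### A. Proof of Lemma 1

A certificate at one parameter value remains valid nearby, and convex combinations of certificates are certificates. A partition of unity therefore gives a continuous family. Suppose a family $P$ is prescribed on the sphere. Then $P(\theta/|\theta|)$ is valid on a neighborhood of the sphere. Use it as the only local choice whose domain meets the sphere. This proves the first statement.

For the second, approximate the given map by a polynomial map $G$. The $q\times m$ matrices of rank below $m$ form finitely many manifolds, each of dimension at most $qm-(q-m+1)$. For each such manifold, consider the smooth map $(\theta,X)\mapsto X-G(\theta)$, where $X$ ranges over the manifold. Its domain has dimension at most
$$
qm-(q-m+1)+(k+1)<qm,
$$
so its image has measure zero. Choose an arbitrarily small matrix $G_0$ outside all these images. Then $G+G_0$ has rank $m$ everywhere. $\square$

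### B. Reduction of continuous time to discrete time

Choose $\alpha>0$ that is not an eigenvalue of $A$, and put $G_\alpha=C_2(\alpha I-A)^{-1}B_2$. Make the invertible change of variables
$$
\tilde x=\alpha x-\dot x,\quad \tilde x^+=\alpha x+\dot x,\quad
\tilde\xi=\alpha\xi-\dot\xi,\quad\tilde\xi^+=\alpha\xi+\dot\xi,\quad
\tilde y=y-G_\alpha u .
$$
Since $x=(\alpha I-A)^{-1}(\tilde x+B_1w+B_2u)$, the plant takes the form (1).

The equations of a controller define a subspace of dimension $q+n_y$ in the variables $(\xi,\dot\xi,y,u)$. This subspace is a continuous-time controller when $(\xi,y)$ are coordinates on it. It is a discrete-time controller when $(\tilde\xi,\tilde y)$ are. We check that a stabilizing controller of either kind is also of the other kind, taking $w=0$.

- Suppose it stabilizes in continuous time, and take an element with $\tilde\xi=0$ and $\tilde y=0$. With $x=(\alpha I-A)^{-1}B_2u$, the closed loop satisfies $(\dot x,\dot\xi)=\alpha(x,\xi)$. Stability forces $(x,\xi)=0$. Then $y=0$, and the element is zero.
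- Suppose it stabilizes in discrete time, and take an element with $\xi=0$ and $y=0$. With $x=0$ and $\dot x=B_2u$, the closed loop satisfies $(\tilde x^+,\tilde\xi^+)=-(\tilde x,\tilde\xi)$. Stability forces $(\tilde x,\tilde\xi)=0$. Then $\tilde y=0$, and the element is zero.

The two closed-loop state matrices are related by $\tilde A_{\rm cl}=(\alpha I+A_{\rm cl})(\alpha I-A_{\rm cl})^{-1}$, so one is stable exactly when the other is. Both changes of coordinates are rational in the controller matrices. They therefore give a homeomorphism between the two sets of stabilizing controllers of order $q$.

On every channel, the closed-loop transfer functions agree under $\lambda=(\alpha-s)/(\alpha+s)$. The rank conditions of Section III-E become Assumption 1, with the conditions on $D_{12}$ and $D_{21}$ corresponding to $\lambda=-1$. All $\mathcal H_\infty$ norms are unchanged. For a strictly proper stable weight $W$ and a channel $T'$, the continuous-time $\mathcal H_2$ norm of $WT'$ equals $(2\alpha)^{-1/2}$ times the discrete-time $\mathcal H_2$ norm of $(s+\alpha)WT'$. The costs of Section III-E thus become costs of the form treated in Section II-B. $\square$
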